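\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{The Critical Dimension of Graph-Enabled MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-enabled MCMC updates a prior that is known through $B$ draws by moving along a neighborhood graph built before the likelihood is consulted. We ask in how many dimensions such a graph can be of any use. For a Gaussian reservoir in $\R^d$, all pairwise distances become asymptotically equal once $d\gg\log B$. We show that the critical dimension is nevertheless $\log^3B$.

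For $d\gg\log B$ and log-concave likelihoods that depend on $O(\log B)$ unknown directions, we determine the largest speed-up that any graph can deliver over uniform proposals. To leading order, its logarithm is $\|\mu\|^2\{2(\log B-H)/d\}^{1/2}$, where $\mu$ is the shift in the mean and $H$ is the information gained about the mixture center. The maximum over likelihoods is $\{32\log^3B/(27d)\}^{1/2}$. The optimum is attained by a cosine nearest-neighbor graph of degree slightly above $e^H$. Graphs of polynomially smaller degree contribute nothing. Neither does the Euclidean $k$-nearest-neighbor graph, for any $k$ polynomially smaller than $B$.
\end{abstract}

\section{Introduction}

Bayesian analyses are often carried out in stages, by parties who can exchange posterior draws but not data. The recipient holds a prior in the form of $B$ points in $\R^d$ and must combine it with a likelihood that the sender has never seen. \citet{zhong} introduced Federated Latent Graph MCMC (FLaG-MCMC) for this task. Their sampler smooths the reservoir of draws with a kernel and keeps track of one mixture component, called the anchor. With probability $\rho$ it proposes the next anchor uniformly, and otherwise it proposes a neighbor in a graph built on the reservoir.

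The premise is that the neighbors of a plausible draw tend to be plausible. This must fail when the dimension is large enough, and one might expect it to fail at $d\approx\log B$, beyond which the nearest and farthest neighbors of a draw are at almost the same distance. The existing theory does not settle the matter. The mixing time bound of \citet[Theorem 3.3]{zhong} does not involve the graph and is smallest when the graph is never used.

We show that the geometry of the reservoir remains useful up to $d\approx\log^3B$ and no further. The following heuristic explains the exponent. Suppose that the likelihood moves the mean by $\mu$ and leaves about $Be^{-H}$ draws plausible. To give each of them a plausible neighbor, the graph needs degree about $e^H$. The cosine between a draw and that many neighbors is at best about $s=\{2(\log B-H)/d\}^{1/2}$. Two plausible draws have inner product about $\|\mu\|^2$ in the directions seen by the likelihood, and this multiplies their chance of being adjacent by $e^{s\|\mu\|^2}$. Although $s\to0$, the factor matters until $d\approx\log^3B$, because $\|\mu\|^2$ can be of order $\log B$.

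\smallskip
\noindent\textbf{Contributions.}
We prove three results. The first identifies the optimal speed-up over all anchor proposals, including weighted, directed and randomized ones, that are chosen without knowing the orientation of the likelihood. At the critical dimension it gives the exact limiting constant. The second evaluates the cosine $k$-nearest-neighbor graph and shows that it attains the optimum for a suitable $k$. The third shows that iterations spent on a sparser graph, or on the Euclidean nearest-neighbor graph, are asymptotically wasted.

\smallskip
\noindent\textbf{Related work.}
Apart from \citet{zhong}, the closest work is that of \citet{duan}, who connect approximate posterior draws by a tree and give conditions for an improvement in conductance. Their tree is built from values of the target density. The fastest mixing chain problem \citep{boyd} also takes the target as known. Without a graph, FLaG-MCMC is an independence sampler \citep{liu}. Relative entropy determines the logarithm of the required run length for importance sampling \citep{chatterjee} and for the independence sampler \citep{brown}. Those results do not resolve constant factors, so we compare the chains with and without the graph directly.

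For nearest-neighbor search, \citet{laarhoven} and \citet{prokhorenkova} analyze greedy walks on particular graphs over nearly orthogonal points. The count of plausible neighbors above parallels Laarhoven's cap and wedge calculation, and he asks for lower bounds for graph-based search. Our bound over all graphs concerns sampling and does not answer that question. The scale $\log^3B$ was conjectured by \citet{bubeck} to be the detection threshold for geometric graphs of bounded average degree. For polynomial degree $k$, the threshold is $(k\log(B/k))^3$ \citep{du}, so our graphs stop helping the sampler long before their geometry becomes undetectable. The failure of Euclidean neighbors is due to hubness, described by \citet{radovanovic}.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:setup} defines the samplers and the measure of efficiency. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} works out a Gaussian model, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app}.

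\section{Graph-Enabled MCMC with an Unseen Likelihood}\label{sec:setup}

\subsection{Reservoir and Anchor Proposals}

We study one transfer. Let $\mathcal R=\{\theta_b\}_{b=1}^B\subset\R^d$ be the reservoir in whitened coordinates, and let $L$ be the likelihood of the new data holder. Fix $h>0$ and $\kappa\in(0,1]$, and let $K_h$ be the $N(0,h^2I_d)$ density. The augmented target is
\[
\widehat\Pi(\theta,b)\propto K_h(\theta-\kappa\theta_b)L(\theta).
\]
The choice $\kappa=1$ is the ordinary kernel representation. The choice $\kappa=\sqrt{1-h^2}$ is the shrinkage representation of \citet{liuwest}, with population moments.

Given a stochastic matrix $q=(q_{ab})$, the chain at $(\theta,a)$ draws $b$ from row $a$ of $q$, draws $\theta'\sim N(\kappa\theta_b,h^2I_d)$, and accepts $(\theta',b)$ with probability
\[
\min\left\{1,\frac{L(\theta')\,q_{ba}}{L(\theta)\,q_{ab}}\right\}.
\]
For an undirected graph $G$ without loops or isolated nodes, with neighborhoods $\mathcal N(a)$, the matrix
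\[
q_G(a,b):=\frac\rho B+(1-\rho)\frac{\one\{b\in\mathcal N(a)\}}{|\mathcal N(a)|}
\]
gives FLaG-MCMC with proposal kernel $K_h$. In a $k$-nearest-neighbor graph, two nodes are joined if either is among the $k$ nearest to the other. The \emph{Euclidean} graph measures nearness by distance, and the \emph{cosine} graph by angle.

\subsection{The Data Holder}

We take $L(\theta)=\ell(U\theta)$, where $\ell:\R^r\to(0,\infty)$ and $U$ is a uniformly distributed $r\times d$ matrix with orthonormal rows. Regression on $r$ records with isotropic Gaussian covariates leads to this form. A possibly random matrix $q$ is \emph{blind} if $(\mathcal R,q)$ is independent of $U$ and $q_{bb}\le1/B$ for all $b$. A blind proposal may use the whole reservoir and even the function $\ell$. The condition on the diagonal, which every $q_G$ satisfies, excludes repeated redraws around a single anchor.

Let $\gamma=N(0,I_r)$ and $\lambda=\gamma\otimes\gamma$. For $x=(z,\zeta)\in\R^{2r}$, where $z$ represents a projected draw and $\zeta$ the projected kernel noise, define
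\[
W(x):=\frac{\ell(\kappa z+h\zeta)}{\int\ell(\kappa z'+h\zeta')\,\lambda(dz',d\zeta')},\qquad
w(z):=\int W(z,\zeta)\,\gamma(d\zeta).
\]
The probability measures $\Pi:=W\lambda$ and $\nu:=w\gamma$ are the population versions of the augmented target and of its anchor marginal. Set
\[
\mu:=\int z\,d\nu,\qquad H:=\int\log w\,d\nu,\qquad J:=\int\log W\,d\Pi .
\]

\subsection{Decorrelation Time}

Let $F:\R^r\to[-1,1]$ be a quantity of interest, and put $f(x):=F(\kappa z+h\zeta)$ and $v:=\operatorname{Var}_\Pi(f)$. Start the chain from $\widehat\Pi$, and let $N_T$ be an independent geometric variable on $\{0,1,\ldots\}$ with mean $T$. Define
\[
D_q(T):=\tfrac12\E\big[\{F(U\theta^{(N_T)})-F(U\theta^{(0)})\}^2\big],\qquad
\tau_q:=\inf\{T:D_q(T)\ge v/2\},
\]
where the expectation also covers $\mathcal R$, $q$ and $U$. The function $D_q$ is the variance minus a geometrically weighted average of the autocovariances, a form of the discounted variance used by \citet{tierney}. Thus $\tau_q$ is the time the chain needs to forget half of the variance of $F$. Any other fixed fraction gives the same results.

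Write $\tau_0$ for the decorrelation time of the uniform proposal $q\equiv1/B$. The optimal speed-up is
\[
S^*:=\sup_{q\text{ blind}}\ \tau_0/\tau_q .
\]

\section{Theoretical Properties}\label{sec:theory}

All limits are taken as $B\to\infty$, and $d$, $r$, $\ell$ and $F$ may depend on $B$. We write
\[
n:=\log B,\qquad \Delta:=\sqrt{n^3/d}.
\]
The following assumptions are in force throughout.

\begin{assumption}\label{as1}
The reservoir consists of independent $N(0,I_d)$ vectors, and $d/n\to\infty$.
\end{assumption}

\begin{assumption}\label{as2}
The function $\ell$ is log-concave, and there are constants $c_0,C_0>0$ such that
\[
r\le C_0n,\qquad J\le C_0n,\qquad H\le(1-c_0)n,\qquad v\ge c_0 .
\]
\end{assumption}

\begin{remark}
The bound on $H$ says that $B$ exceeds, with a margin, the sample size $e^H$ that \citet{chatterjee} show to be necessary for the reweighted reservoir to represent $\nu$.
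\end{remark}

Our main result gives the value of the best graph.

\begin{theorem}[Optimal speed-up]\label{T1}
We have $\tau_0=e^JB^{o(1)}$ and
\[
\log S^*=\|\mu\|^2\sqrt{\frac{2(\log B-H)}{d}}+o(1+\Delta).
\]
\end{theorem}

\begin{corollary}[Critical dimension]\label{C1}
We have
\[
0\le\log S^*\le\sqrt{\frac{32\log^3B}{27\,d}}+o(1+\Delta),
\]
and a Gaussian likelihood attains the upper bound. Hence $S^*\to1$ for every likelihood if $d\gg\log^3B$, while $S^*\to\infty$ for some likelihoods if $d\ll\log^3B$. If $\log^3B/d\to t<\infty$, the largest possible limit of $S^*$ is $\exp\sqrt{32t/27}$.
\end{corollary}

\begin{remark}
The leading term does not depend on $F$. It comes entirely from the displacement of the posterior: a likelihood that sharpens the prior without moving its mean gains nothing on the scale $\Delta$. Since $\Delta=o(n)$, the speed-up is always $B^{o(1)}$.
\end{remark}

We next describe a graph that attains the optimum.

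\begin{theorem}[Cosine neighbors]\label{T2}
Fix $\delta>0$ and $\rho\in[0,1)$. If $G$ is the cosine $k$-nearest-neighbor graph with $e^HB^\delta\le k\le B^{1-\delta}$, then
\[
\frac{\tau_0}{\tau_{q_G}}=(1+o(1))\left[\rho+(1-\rho)\exp\left\{\|\mu\|^2\sqrt{\frac{2\log(B/k)}{d}}+o(\Delta)\right\}\right].
\]
\end{theorem}

The gain grows as $k$ decreases toward $e^H$. Our last result shows that it disappears below that degree, and that the choice of metric is essential.

\begin{theorem}[Graphs that contribute nothing]\label{T3}
Fix $\delta>0$ and $\rho\in(0,1)$. Suppose that either
\begin{enumerate}
\item[(a)] $q_G$ is blind and the expected average degree of $G$ is at most $e^HB^{-\delta}$, or
\item[(b)] $G$ is the Euclidean $k$-nearest-neighbor graph with $1\le k\le B^{1-\delta}$.
\end{enumerate}
Then $\tau_0/\tau_{q_G}\to\rho$.
\end{theorem}

\begin{remark}
The limit $\rho$ is what one would obtain by rejecting every graph proposal. In case (b), almost all nearest neighbors of a typical draw belong to a small set of draws with unusually small norm, and a reversible chain can pass little probability through that set.
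\end{remark}

\section{Illustration: Gaussian Observations}\label{sec:example}

Let $\ell(u)=\exp\{-\|y-u\|^2/(2\sigma^2)\}$ with $\sigma$ fixed. Put $\sigma_*^2=\kappa^2+h^2+\sigma^2$ and $\beta=\kappa^2/\sigma_*^2$. Then $\nu=N(\kappa y/\sigma_*^2,(1-\beta)I_r)$, so
\begin{equation}\label{gauss}
\|\mu\|^2=\frac{\beta\|y\|^2}{\sigma_*^2},\qquad
H=\frac{\|\mu\|^2}{2}-\frac r2\{\beta+\log(1-\beta)\}.
\end{equation}
Also $J=O(r+\|y\|^2)$. Taking $F$ to be the sign of a coordinate centered at its posterior mean gives $v=1$.

Data drawn from the model have $\|y\|^2\approx r\sigma_*^2$. If $\|y\|^2=r\sigma_*^2$ and Assumption~\ref{as2} holds, then
\[
\log S^*=r\beta\sqrt{\frac{2\log B+r\log(1-\beta)}{d}}+o(1+\Delta),
\]
and the optimal degree is $(1-\beta)^{-r/2}B^{o(1)}$. Thus a well-specified holder with $r\asymp\log B$ observations already shows the transition at $\log^3B$. No conflict between prior and data is needed.

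\section{Discussion and Conclusions}\label{sec:discussion}

A reservoir keeps exploitable geometry far beyond the dimension at which its distances concentrate. In the range $\log B\ll d\ll\log^3B$, our results recommend neighbors by angle and a degree somewhat above $e^H$. The largest gain occurs at $k\approx B^{2/3}$. Beyond $\log^3B$, the graph can be dropped at no asymptotic cost.

The theorems concern a stationary chain and a reservoir of independent Gaussian draws. They do not cover burn-in, moves within a mixture component, or graphs that the holder rebuilds from its own likelihood. The experiments of \citet{zhong} have $d\le18$, which is comparable to $\log B$, so Theorem~\ref{T3} makes no claim about them. We leave open the optimal speed-up when $d$ is a fixed multiple of $\log B$.

\appendix

\section{Proofs of Theoretical Results}\label{app}

We compare every chain on the reservoir with one reference chain, the independence sampler with proposal $\lambda$ and target $\Pi$. Lemmas~\ref{upper} and~\ref{lower} give the two directions of the comparison, and the theorems follow from them.

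A sequence is \emph{negligible} if it is $O(B^{-c})$ for some $c>0$, which may depend on fixed parameters. We denote such sequences by $\varepsilon_B$. They remain negligible after multiplication by $B^{o(1)}$. Assumption~\ref{as1} gives $e^{O(\Delta)}=B^{o(1)}$ and $n^2/d=o(\Delta)$. By adding rows to $U$ on which $\ell$ and $F$ do not depend, we may assume that $r=\lfloor C_0n\rfloor$. For $a\ne b$ and $0\le s=O(\sqrt{n/d})$, Chernoff's bound gives
\begin{equation}\label{tails}
\begin{aligned}
\PP(\langle\theta_a,\theta_b\rangle>sd)&\le e^{-(1+o(1))s^2d/2},\\
\PP\big(|\|\theta_b\|^2-d|>sd\big)&\le2e^{-(1+o(1))s^2d/4}.
\end{aligned}
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{conc}
We have $\|\mu\|^2\le2H$. There is a constant $C_1\ge C_0$ such that $\{\|z\|^2>C_1n\}$ has probability at most $B^{-3}$ under both $\gamma$ and $\nu$. For each fixed $\eta>0$, the following are negligible:
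\begin{gather*}
\nu(|\log w-H|>\eta n),\qquad \Pi(|\log W-J|>\eta n),\\
\nu^{\otimes2}\big(|\langle z,z'\rangle-\|\mu\|^2|>\eta n\big).
\end{gather*}
\end{lemma}

\begin{proof}
The function $W$ is log-concave, and so is $w$ by Pr\'ekopa's theorem. By \citet{caffarelli}, a measure with a log-concave density relative to the standard Gaussian is a $1$-Lipschitz image of it. Under $\nu$ or $\Pi$, a $1$-Lipschitz function therefore has variance at most $1$ and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

The entropy inequality gives $\|\mu\|^2\le H+\log\int e^{\langle\mu,z\rangle}d\gamma=H+\|\mu\|^2/2$. Hence $\int\|z\|^2d\nu\le r+2H=O(n)$. Concentration of $\|z\|$ now yields $C_1$, and shows that $\|z\|^2$ is within $\eta n$ of its mean outside a set of negligible $\nu$-measure.

By \citet[Theorem 1.2]{bobkov}, if $Z$ has a log-concave density $p$ on $\R^r$, then $\PP(|\log p(Z)-\E\log p(Z)|\ge tr)\le3e^{-t^2r/16}$ for $0\le t\le2$. If $p$ is the Lebesgue density of $\nu$, then $\log w=\log p+\|z\|^2/2+\text{const}$, and this has mean $H$. The claim for $w$ follows, and the same argument in $\R^{2r}$ applies to $W$.

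Finally, $\langle z,z'\rangle-\|\mu\|^2=\langle z,z'-\mu\rangle+\langle z-\mu,\mu\rangle$. The first term is a centered linear function of $z'$ and the second of $z$. Both have Lipschitz constant $O(\sqrt n)$ when $\|z\|^2\le C_1n$.
\end{proof}

\begin{lemma}\label{dens}
Fix $C$ and $j\le3$. Let $u_1,\ldots,u_j\in\R^d$ have Gram matrix $d(I_j+E)$, where $\max|E_{ab}|\le C\sqrt{n/d}$. At points with $\max_a\|z_a\|^2\le Cn$, the density of $(Uu_1,\ldots,Uu_j)$ relative to $\gamma^{\otimes j}$ is, uniformly,
\[
\exp\Big\{\frac12\sum_{a,b}E_{ab}\big(\langle z_a,z_b\rangle-r\one\{a=b\}\big)+O(n^2/d)\Big\}=e^{O(\Delta)}.
\]
\end{lemma}

\begin{proof}
For $j\le r$ and $r+j\le d$, an $r\times j$ block $Y$ of a Haar orthogonal matrix has density
\[
\pi^{-rj/2}\prod_{i=0}^{j-1}\frac{\Gamma((d-i)/2)}{\Gamma((d-r-i)/2)}\,\det(I_j-Y^\top Y)^{(d-r-j-1)/2}
\]
on $\{Y^\top Y\prec I_j\}$ \citep[Chapter 7]{eaton}. The constant in front equals $(d/2\pi)^{rj/2}e^{O(r^2/d)}$. The matrix $Z=(Uu_1,\ldots,Uu_j)$ has the law of $\sqrt d\,Y(I_j+E)^{1/2}$. Its Lebesgue density is therefore
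\[
(2\pi)^{-rj/2}e^{O(n^2/d)}\det(I_j+E)^{-r/2}\det\big(I_j-d^{-1}(I_j+E)^{-1}Z^\top Z\big)^{(d-r-j-1)/2}.
\]
Since $\|E\|^2=O(n/d)$ and $\|Z^\top Z\|=O(n)$, the logarithms of the last two factors are $-\frac r2\operatorname{tr}E$ and $-\frac12\operatorname{tr}\{(I_j-E)Z^\top Z\}$, up to $O(n^2/d)$.
\end{proof}

For any reversible kernel $P$ we have $\E P^{N_T}=\{I+T(I-P)\}^{-1}$. The stationary chain $(X_t)$ therefore satisfies the standard variational identity
\begin{equation}\label{var}
\tfrac12\E\{f(X_{N_T})-f(X_0)\}^2=\min_u\big\{\|f-u\|^2+T\langle u,(I-P)u\rangle\big\},
\end{equation}
with norm and inner product taken under the stationary law. The minimizer is $\E P^{N_T}f$, which is bounded by $1$ in absolute value. The minimum lies in $[0,1]$ and is nondecreasing in $T$.

For the reference chain, let $D(T)$ be the value of \eqref{var}, let $g$ be the minimizer, and let $\tau$ solve $D(\tau)=v/2$. With primes denoting evaluation at $x'$, put
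\begin{gather*}
\mathcal E(g):=\frac12\iint(W\wedge W')(g-g')^2\,d\lambda\,d\lambda,\\
\phi(x,x'):=T(W\wedge W')(g-g').
\end{gather*}
Then
\begin{equation}\label{EL}
\begin{gathered}
D(T)=\int(f-g)^2d\Pi+T\mathcal E(g),\\
W(x)\{f(x)-g(x)\}=\int\phi(x,x')\,\lambda(dx').
\end{gathered}
\end{equation}

\begin{lemma}\label{ref}
The reference chain has the following properties.
\begin{enumerate}
\item[(a)] For each $T$ there is $g_0\in[-1,1]$ with $T\int(g-g_0)^2d\lambda\le4$.
\item[(b)] We have $\iint|\phi|\,d\lambda\,d\lambda\le4$. If $T\le e^JB^{o(1)}$ and $\Pi^{\otimes2}(\mathcal Z)$ is negligible, then $\iint_{\mathcal Z}|\phi|\,d\lambda\,d\lambda$ is negligible.
\item[(c)] We have $\tau=e^JB^{o(1)}$. For each fixed $t>1$, both $D(t\tau)-v/2$ and $v/2-D(\tau/t)$ are at least $B^{-o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A(\xi):=\int\min(1,W/\xi)\,d\lambda$ be the acceptance probability from a state of weight $\xi$. It is continuous and nonincreasing, and
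\[
\max\{\lambda(W\ge\xi),\ \Pi(W\le\xi)/\xi\}\le A(\xi)\le1/\xi .
\]
As in \citet{murdoch}, run two copies of the chain with the same proposals and uniform variables. The copy with the larger weight keeps the larger weight until it first accepts, and at that step the two copies merge. Hence
\begin{equation}\label{couple}
|g(x)-g(x')|\le\frac{2}{1+TA(W\vee W')}.
\end{equation}

(a) Let $g_0$ be a limit point of $g$ along a sequence on which $W$ tends to its infimum. By \eqref{couple},
\begin{equation}\label{g0}
|g-g_0|\le2/\{1+TA(W)\}.
\end{equation}
The bound $A(\xi)\ge\lambda(W\ge\xi)$ shows that, under $\lambda$, the variable $A(W)$ is stochastically at least uniform on $[0,1]$. Thus $T\int(g-g_0)^2d\lambda\le\int_0^14T(1+Tp)^{-2}dp\le4$.

(b) We have $\int_{W'\le W}W'\,\lambda(dx')\le WA(W)$. By symmetry and \eqref{couple}, the integral of $|\phi|$ over $\{W\vee W'\le\xi\}$ is at most $4\Pi(W\le\xi)$. Letting $\xi\to\infty$ gives the first claim. Off that set, $|\phi|\le2TWW'/\xi$. Therefore
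\[
\iint_{\mathcal Z}|\phi|\,d\lambda\,d\lambda\le4\Pi(W\le\xi)+\frac{2T}{\xi}\,\Pi^{\otimes2}(\mathcal Z).
\]
If $\Pi^{\otimes2}(\mathcal Z)=O(B^{-c})$, take $\xi=e^JB^{-c/2}$ and apply Lemma~\ref{conc}.

(c) Fix $\eta>0$. For $T=e^JB^{-2\eta}$, bounding $D(T)$ by twice the probability of a move gives $D(T)\le2\int\min(1,T/W)\,d\Pi\to0$. For $T=e^JB^{2\eta}$ and $\xi=e^JB^\eta$, we have $TA(\xi)\to\infty$ and $\Pi(W\le\xi)\to1$. Then \eqref{g0} gives $\int(g-g_0)^2d\Pi\to0$, and so $D(T)\ge v-o(1)$.

It follows that $\Lambda(y):=D(e^y)$ increases by at least $v/2$ on $[J-2\eta n,J+2\eta n]$, and that this interval contains $\log\tau$. By the spectral theorem, $\Lambda$ is a positive mixture of functions $e^y\alpha/(1+e^y\alpha)$ with $\alpha\ge0$, so $|\Lambda''|\le\Lambda'$. Hence $\Lambda'\ge vB^{-4\eta}/(8\eta nt)$ within distance $\log t$ of $\log\tau$. Since $\eta$ is arbitrary, (c) follows.
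\end{proof}

We now apply \eqref{var} on the reservoir. Put $z_b=U\theta_b$, $w_b=w(z_b)$ and $\bar w=B^{-1}\sum_bw_b$. Given $(\mathcal R,q,U)$, the pair $(b,\zeta)$ with $\zeta=U(\theta-\kappa\theta_b)/h$ is a reversible Markov chain with stationary law $W(z_b,\zeta)\gamma(d\zeta)/(B\bar w)$.

Let $\zeta_b,\zeta_b'$ be independent draws from $\gamma$, and let $\E_\zeta$ average over them only. Write $W_b,f_b,g_b$ for values at $x_b:=(z_b,\zeta_b)$, write $u_b=u(b,\zeta_b)$, and use a prime when $\zeta_b'$ replaces $\zeta_b$. The objective in \eqref{var} is $\Psi_q(u;T)/\bar w$, where
\begin{align*}
\Psi_q(u;T):={}&\frac1B\sum_b\E_\zeta\big[W_b(f_b-u_b)^2\big]\\
&+\frac T{2B}\sum_{a,b}\E_\zeta\big[(q_{ab}W_a\wedge q_{ba}W_b')(u_a-u_b')^2\big].
\end{align*}
Truncation at $\xi=B^{1-c_0/2}$ gives $\E|\bar w-1|\le\sqrt{\xi/B}+2\nu(w>\xi)=\varepsilon_B$. Consequently, for any event $\Omega$ whose complement has negligible probability,
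\begin{equation}\label{Dq}
\big|D_q(T)-\E[\one_\Omega\min_u\Psi_q(u;T)]\big|\le\varepsilon_B .
\end{equation}

\subsection{An Upper Bound on the Speed}

For fixed $\eta\in(0,1)$, call $b$ \emph{regular} if $|\|\theta_b\|^2-d|\le\eta\sqrt{nd}$. By \eqref{tails}, an anchor is irregular with negligible probability.

\begin{lemma}\label{upper}
Fix $\eta\in(0,1)$ and $\rho,\rho'\in[0,1]$ with $\rho+\rho'>0$, and let $0\le s=O(\sqrt{n/d})$. Let $q$ be blind. Suppose that $(\mathcal R,q)$ determines nonnegative matrices $q',q''$ and a symmetric set $\mathcal C$ of ordered pairs of distinct anchors such that:
\begin{enumerate}
\item[(i)] $q_{ab}\le\rho/B+q'_{ab}+q''_{ab}$ for distinct regular $a,b$ with $(a,b)\notin\mathcal C$;
\item[(ii)] $q'$ has row sums at most $\rho'$, and $q'_{ab}=0$ when $\langle\theta_a,\theta_b\rangle>sd$;
\item[(iii)] $B^{-1}\E\sum_{a,b}q''_{ab}$ is negligible, and $\E|\mathcal C|\le e^HB^{1-2\eta}$.
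\end{enumerate}
Then $\tau/\tau_q\le(1+o(1))S$, where $S:=\rho+\rho'\exp\{s\|\mu\|^2+3C_1\eta\Delta\}$.
\end{lemma}

\begin{proof}
We may assume that $C_1\ge3$. Let $\Omega$ be the event that, for all $a$ and $b$,
\[
|\langle\theta_a,\theta_b\rangle-d\one\{a=b\}|\le C_1\sqrt{nd},\qquad\|z_b\|^2\le C_1n,\qquad w_b\le B^{1-c_1}.
\]
For $c_1\le c_0/2$, the last condition fails with probability at most $B^{c_1}\nu(w>B^{1-c_0/2})$. By \eqref{tails} and Lemma~\ref{conc}, we can thus fix $c_1>0$ so that $\PP(\Omega^c)$ is negligible. Since $q$ is blind, Lemma~\ref{dens} gives
\begin{equation}\label{decouple}
\E[\one_\Omega\,\varphi(z_{a_1},\ldots,z_{a_j})\mid\mathcal R,q]\le B^{o(1)}\int\varphi\,d\gamma^{\otimes j}
\end{equation}
for distinct $a_1,\ldots,a_j$ with $j\le3$ and every $\varphi\ge0$.

Call $b$ \emph{plausible} if $w_b\ge e^HB^{-\eta}$. By Markov's inequality, the corresponding set of $z$ has $\gamma$-measure at most $e^{-H}B^\eta$. Call $b$ \emph{good} if it is regular and there is no plausible $c$ with $(b,c)\in\mathcal C$. Otherwise call it \emph{bad}.

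Fix $t>1$, put $T=\tau/t$, and let $g$ and $g_0$ correspond to this $T$. We bound $\Psi_q(u;T/S)$ for the test function that equals $g(z_b,\zeta)$ at good anchors and $g_0$ at bad anchors. In Steps 2 and 3 we omit the bounded factor $1/S$.

\smallskip
\noindent\textbf{Step 1.} The first sum in $\Psi_q$ exceeds its value at $g$ by at most $4B^{-1}\sum_bw_b\one\{b\text{ bad}\}$. By \eqref{decouple} and (iii), the expectation of this excess on $\Omega$ is at most
\begin{equation}\label{bad}
B^{o(1)}\big\{\PP(1\text{ is irregular})+e^{-H}B^{\eta-1}\E|\mathcal C|\big\}=\varepsilon_B .
\end{equation}
The first sum therefore contributes at most $\int(f-g)^2d\Pi+\varepsilon_B$.

\smallskip
\noindent\textbf{Step 2.} We treat the diagonal terms and the pairs involving a bad anchor. Let $\psi(z):=T\int\{g(z,\zeta)-g_0\}^2\gamma(d\zeta)$, so that $\int\psi\,d\gamma\le4$ by Lemma~\ref{ref}(a). Since $q_{aa}\le1/B$, the diagonal terms sum to at most $2B^{-2}\sum_aw_a\psi(z_a)$. The expectation of this on $\Omega$ is at most $8B^{-c_1}$.

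Pairs of bad anchors contribute zero. Pairs with exactly one bad anchor contribute at most
\[
\frac1B\sum_{a\ne b}q_{ba}\,w_b\,\psi(z_a)\,\one\{a\text{ good},\ b\text{ bad}\}.
\]
If $a$ is good and $(a,b)\in\mathcal C$, then $b$ is not plausible. The indicator is therefore at most
\[
\one\{b\text{ irregular}\}+\one\{b\text{ not plausible}\}+\sum_{c\ne a:\,(b,c)\in\mathcal C}\one\{c\text{ plausible}\}.
\]
Apply \eqref{decouple} to each term and sum over $a$ using $\sum_aq_{ba}=1$. The expectation on $\Omega$ is bounded by a term of the form \eqref{bad} plus $B^{o(1)}\nu(w<e^HB^{-\eta})$, and is negligible.

\smallskip
\noindent\textbf{Step 3.} It remains to treat pairs of distinct good anchors. Let $\chi(x,x')=\one\{W<W'\}+\frac12\one\{W=W'\}$. Then
\[
q_{ab}W\wedge q_{ba}W'\le(W\wedge W')\{q_{ab}\chi(x,x')+q_{ba}\chi(x',x)\}.
\]
These pairs thus contribute at most $B^{-1}\sum_{a\ne b\text{ good}}q_{ab}\Phi(z_a,z_b)$, where
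\[
\Phi(z,z'):=T\iint\chi(x,x')(W\wedge W')(g-g')^2\,\gamma(d\zeta)\gamma(d\zeta').
\]
By symmetry, $\int\Phi\,d\gamma^{\otimes2}=T\mathcal E(g)\le1$. Let
\[
\mathcal Z:=\big\{(z,z'):w(z)<e^HB^{-\eta}\ \text{ or }\ |\langle z,z'\rangle-\|\mu\|^2|>\eta n\big\}.
\]
The integrand of $\Phi$ is at most $2|\phi|$. By Lemmas~\ref{conc} and~\ref{ref}(b) and by \eqref{decouple}, the pairs with $(z_a,z_b)\in\mathcal Z$ make a negligible contribution. They include all good pairs in $\mathcal C$, so (i) applies to the remaining pairs.

The term $\rho/B$ contributes at most $\rho T\mathcal E(g)$, because $z_a$ and $z_b$ are unconditionally independent. The term $q''$ is negligible by \eqref{decouple} and (iii). For $q'$, condition on $(\mathcal R,q)$ and use Lemma~\ref{dens}. On $\Omega$ and off $\mathcal Z$, the off-diagonal part of the exponent is at most $s\|\mu\|^2+C_1\eta\Delta$. The diagonal part is at most $C_1\eta\Delta$ by regularity, and the remainder is $o(\Delta)$. Hence $q'$ contributes at most $(S-\rho)T\mathcal E(g)$ for large $B$.

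\smallskip
Restoring the factor $1/S$ and using \eqref{EL} and \eqref{Dq}, we obtain $D_q(T/S)\le D(T)+\varepsilon_B$. By Lemma~\ref{ref}(c), this is eventually below $v/2$, so $\tau_q\ge\tau/(tS)$. Since $t>1$ is arbitrary, the lemma follows.
\end{proof}

\subsection{A Lower Bound on the Speed}

Let $\theta_b^\perp=\theta_b-U^\top z_b$ and $V_b=(z_b,\|\theta_b^\perp\|)$. For fixed $\eta>0$ and $a\ne b$, let $M_{ab}$ be the indicator that $|\langle z_a,z_b\rangle-\|\mu\|^2|\le\eta n$ and that
\[
\|z_c\|^2\le C_1n,\qquad|\|\theta_c^\perp\|^2-d|\le\sqrt{nd}\qquad\text{for }c=a,b .
\]
The variable $\|\theta_c^\perp\|^2$ is $\chi^2_{d-r}$ and independent of all the $x_b$, and $r=o(\sqrt{nd})$. Lemmas~\ref{conc} and~\ref{ref}(b) therefore give, for $T\le e^JB^{o(1)}$,
\begin{equation}\label{atyp}
\E[(1-M_{12})|\phi(x_1,x_2)|]\le\varepsilon_B .
\end{equation}

\begin{lemma}\label{lower}
Fix $\eta,\delta>0$. Let $\omega_{ab}=\omega(\theta_a,\theta_b;U)$ be symmetric in $a,b$ and satisfy
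\[
0\le\omega_{ab}\le e^{-H}B^{1-\delta+o(1)},\qquad\E[\omega_{ab}\mid U,\theta_a,V_b]=M_{ab}.
\]
Let $S>0$ be deterministic. If, outside an event of negligible probability, $q_{ab}\ge S\omega_{ab}/B$ for all $a\ne b$, then $\tau/\tau_q\ge(1-o(1))S$.
\end{lemma}

\begin{proof}
Fix $t>1$, put $T=t\tau$, and define
\[
\Psi(u):=\frac1B\sum_b\E_\zeta[W_b(f_b-u_b)^2]+\frac T{2B^2}\sum_{a\ne b}\omega_{ab}\E_\zeta[(W_a\wedge W_b)(u_a-u_b)^2].
\]
Outside the exceptional event, $\Psi_q(u;T/S)\ge\Psi(u)$ for all $u$. Also $\Psi(0)\le\bar w$. Hence \eqref{Dq} gives $D_q(T/S)\ge\E\inf_{|u|\le1}\Psi(u)-\varepsilon_B$.

\smallskip
\noindent\textbf{Step 1.} By convexity, $\Psi(u)\ge\Psi(g)+2B^{-1}\sum_a\E_\zeta[(u_a-g_a)R_a]$, where
\[
R_a:=\frac1B\sum_{b\ne a}\omega_{ab}\int\phi(x_a,(z_b,\zeta))\,\gamma(d\zeta)-W_a(f_a-g_a).
\]
By \eqref{EL} and \eqref{atyp}, $\E\Psi(g)\ge D(T)-\varepsilon_B$. Therefore
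\begin{equation}\label{resid}
D_q(T/S)\ge D(T)-4\E|R_1|-\varepsilon_B .
\end{equation}

\smallskip
\noindent\textbf{Step 2.} We show that $\E|R_1|$ is negligible. Let
\begin{gather*}
\phi^\circ(x,x'):=\phi(x,x')\,\one\{W(x)\ge e^JB^{-\delta/6},\ w(z')\le e^HB^{\delta/6}\},\\
Y_b:=\omega_{1b}\int\phi^\circ(x_1,(z_b,\zeta))\,\gamma(d\zeta).
\end{gather*}
By Lemmas~\ref{conc} and~\ref{ref}(b), $\iint|\phi-\phi^\circ|\,d\lambda\,d\lambda$ is negligible. Given $\mathcal F=\sigma(U,\theta_1,\zeta_1)$, the variables $Y_2,\ldots,Y_B$ are i.i.d.\ with mean $\bar Y=\E[M_{12}\phi^\circ(x_1,x_2)\mid\mathcal F]$. By \eqref{EL} and \eqref{atyp}, $\E|\bar Y-W_1(f_1-g_1)|$ is negligible. Since $\E|\bar Y|\le4$, it follows that
\[
\E|R_1|\le\E\Big|\frac1B\sum_{b\ge2}(Y_b-\bar Y)\Big|+\varepsilon_B\le\E\sqrt{\E[Y_2^2\mid\mathcal F]/B}+\varepsilon_B .
\]
From $|\phi|\le2TW'$ we get $|Y_2|\le2T\omega_{12}w_2$. Moreover $\E[\omega_{12}w_2\mid\mathcal F]\le1$. The truncation and the bound on $\omega$ then give
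\[
\E[Y_2^2\mid\mathcal F]\le4T^2B^{1-5\delta/6+o(1)}\,\one\{W_1\ge e^JB^{-\delta/6}\}.
\]
The last event has probability at most $e^{-J}B^{\delta/6}$, and $T=e^JB^{o(1)}$. Thus $\E|R_1|\le B^{-\delta/4+o(1)}+\varepsilon_B$.

\smallskip
By \eqref{resid} and Lemma~\ref{ref}(c), eventually $D_q(T/S)>v/2$, so $\tau_q\le t\tau/S$. Since $t>1$ is arbitrary, the lemma follows.
\end{proof}

For the uniform proposal, apply Lemma~\ref{upper} with $\rho=1$, $\rho'=0$, $q'=q''=0$ and $\mathcal C=\emptyset$. Apply Lemma~\ref{lower} with $\omega=M$, $\delta=c_0$ and $S=1$. Together they give
\begin{equation}\label{tau0}
\tau_0=(1+o(1))\tau=e^JB^{o(1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{T2}}

Fix $\eta\in(0,1)$ and put $s_k=\sqrt{2\log(B/k)/d}$.

\smallskip
\noindent\textbf{Step 1.} For the upper bound, let $s^2=s_k^2+2\eta n/d$ and $\mathcal C=\emptyset$. Let $q'$ be the graph part of $q_G$, restricted to pairs with $\langle\theta_a,\theta_b\rangle\le sd$, and let $q''_{ab}=\one\{a\ne b,\ \langle\theta_a,\theta_b\rangle>sd\}/k$. Every degree is at least $k$, so conditions (i) and (ii) of Lemma~\ref{upper} hold with $\rho'=1-\rho$. By \eqref{tails}, $B^{-1}\E\sum q''_{ab}\le B^{-\eta+o(1)}$, which is (iii). Since $\|\mu\|^2\le2n$, we obtain
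\[
\tau/\tau_{q_G}\le(1+o(1))\big[\rho+(1-\rho)\exp\{s_k\|\mu\|^2+O(\sqrt\eta\,\Delta)\}\big].
\]

\smallskip
\noindent\textbf{Step 2.} For the lower bound, we first replace $G$ by a threshold graph. Let $\cos_{ab}$ be the cosine of the angle between $\theta_a$ and $\theta_b$. Its density is proportional to $(1-t^2)^{(d-3)/2}$, so
\begin{equation}\label{costail}
\log\PP(\cos_{12}\ge t)=-(1+o(1))\,dt^2/2\qquad\text{for }t\asymp\sqrt{n/d}.
\end{equation}
Let $p_\pm=(k\pm k^{2/3})/B$, and define $s_\pm$ by $\PP(\cos_{12}\ge s_\pm)=p_\pm$. Then $s_\pm=(1+o(1))s_k$. Let $G_\pm$ join $a$ and $b$ when $\cos_{ab}\ge s_\pm$.

The degrees of $G_\pm$ are binomial and $k\ge B^\delta$. Outside an event of negligible probability, all degrees of $G_-$ are therefore at most $k$, and all degrees of $G_+$ lie in $[k,k+2k^{2/3}]$. In that case $G_-\subseteq G\subseteq G_+$, and for $a\ne b$,
\begin{equation}\label{qlow}
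q_G(a,b)\ge\frac\rho B+(1-\rho)\frac{\one\{\cos_{ab}\ge s_-\}}{k+2k^{2/3}}.
\end{equation}

\smallskip
\noindent\textbf{Step 3.} Let $p_{ab}=\PP(\cos_{ab}\ge s_-\mid V_a,V_b)$. By rotation invariance, conditioning further on $U$ and $\theta_a$ does not change this probability. The pair $(V_a,V_b)$ carries the same information as $(z_a,z_b,\|\theta_a\|,\|\theta_b\|)$. The cosine is independent of the two norms, and $z_a,z_b$ are independent given the norms. By Bayes' rule, the conditional density of $\cos_{ab}$ relative to its unconditional law is thus the density in Lemma~\ref{dens} for $j=2$ divided by the two densities for $j=1$. When $M_{ab}=1$, this ratio equals
\[
\exp\{t\langle z_a,z_b\rangle+O(n^2/d)\}\qquad\text{at each }|t|\le3\sqrt{n/d}.
\]
By \eqref{costail}, the interval $[s_-,3\sqrt{n/d}]$ has unconditional probability $(1-o(1))p_-$. Integrating over it shows that, when $M_{ab}=1$,
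\[
p_{ab}\ge p_-S_1,\qquad S_1:=(1-o(1))\exp\{s_k\|\mu\|^2-4\eta\Delta\},
\]
with $S_1$ deterministic.

Put $\tilde\omega_{ab}=M_{ab}\one\{\cos_{ab}\ge s_-\}/p_{ab}$, taken to be zero when $M_{ab}=0$. It has conditional mean $M_{ab}$ and is at most $B^{1+o(1)}/k\le e^{-H}B^{1-\delta+o(1)}$. By \eqref{qlow},
\[
Bq_G(a,b)\ge\rho M_{ab}+(1-\rho)S_2\,\tilde\omega_{ab},\qquad S_2:=S_1\frac{k-k^{2/3}}{k+2k^{2/3}}.
\]
The right side equals $S\omega_{ab}$, where $S=\rho+(1-\rho)S_2$ and $\omega$ is a convex combination of $M$ and $\tilde\omega$. Lemma~\ref{lower} gives $\tau/\tau_{q_G}\ge(1-o(1))S$. Since $\eta$ is arbitrary, the theorem follows from this bound, Step 1 and \eqref{tau0}. \qed

\subsection{Proof of Theorem~\ref{T1} and Corollary~\ref{C1}}

The claim about $\tau_0$ is \eqref{tau0}. Take any sequence of blind proposals $q$, fix $\eta\in(0,1)$, and put
\[
s^2=\frac{2(n-H+3\eta n)}{d},\qquad\mathcal C=\{(a,b):a\ne b,\ \langle\theta_a,\theta_b\rangle>sd\}.
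\]
By \eqref{tails}, $\E|\mathcal C|\le e^HB^{1-3\eta+o(1)}$. Lemma~\ref{upper} applies with $\rho=0$, $\rho'=1$, $q''=0$ and $q'_{ab}=q_{ab}\one\{\langle\theta_a,\theta_b\rangle\le sd\}$. It gives
\[
\log(\tau_0/\tau_q)\le\|\mu\|^2\sqrt{2(n-H)/d}+O(\sqrt\eta\,\Delta)+o(1).
\]
As $\eta$ and the sequence are arbitrary, this proves the upper bound on $S^*$. For the lower bound, apply Theorem~\ref{T2} with $\rho=0$ and $k=\lceil e^HB^\delta\rceil$, where $0<\delta<c_0/2$. The resulting exponent falls short of the claimed one by at most $O(\sqrt\delta\,\Delta)+o(1+\Delta)$, and $\delta$ is arbitrary.

For the corollary, $S^*\ge1$ because the uniform proposal is blind. By Lemma~\ref{conc},
\[
\|\mu\|^2\sqrt{2(n-H)/d}\le2H\sqrt{2(n-H)/d}\le\sqrt{32/27}\,\Delta,
\]
with equality in the last step at $H=2n/3$. In Section~\ref{sec:example}, take $r=1$ and $\beta y^2/\sigma_*^2=4n/3$. By \eqref{gauss}, $\|\mu\|^2=4n/3$ and $H=2n/3+O(1)$. Assumption~\ref{as2} holds, and the bound is attained. \qed

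\subsection{Proof of Theorem~\ref{T3}}

Since $q_G\ge\rho/B$, the functional $\Psi_{q_G}(u;T/\rho)$ dominates that of the uniform proposal at time $T$. Hence $\tau_0/\tau_{q_G}\ge\rho$. By \eqref{tau0}, it remains to verify the conditions of Lemma~\ref{upper} with $\rho'=0$ and $q'=0$. We may assume that $\delta<1$.

In case (a), take $\eta=\delta/2$ and $q''=0$, and let $\mathcal C$ be the set of adjacent pairs.

In case (b), take $\eta=\sqrt\delta/10$, $\mathcal C=\emptyset$ and $q''_{ab}=\one\{a,b\text{ regular and adjacent}\}/k$. It suffices to show that, given a regular $\theta_a$, the expected number of regular anchors among its $k$ nearest neighbors is at most $k\varepsilon_B$, uniformly in $\theta_a$.

Put $m=\log(B/k)\in[\delta n,n]$ and $X_b=2\langle\theta_a,\theta_b\rangle-\|\theta_b\|^2+d$ for $b\ne a$. The nearest neighbors of $a$ are the anchors with the largest $X_b$. For $t=O(\sqrt{n/d})$,
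\[
\log\E[e^{tX_b}\mid\theta_a]=td-\frac d2\log(1+2t)+\frac{2t^2\|\theta_a\|^2}{1+2t}=(3+o(1))\,dt^2 .
\]
The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo}, applied along any sequence of regular $\theta_a$, shows that $X_b/\sqrt{md}$ satisfies a large deviation principle with speed $m$ and rate function $x^2/12$. In particular,
\[
\PP(X_b>\sqrt{10md}\mid\theta_a)=e^{-(5/6+o(1))m}.
\]
The number of anchors above this level is binomial with mean $ke^{(1/6+o(1))m}$. By Chebyshev's inequality, it is at least $k$ except with negligible probability, and then all $k$ nearest neighbors have $X_b>\sqrt{10md}$.

A regular anchor above this level satisfies
\[
2\langle\theta_a,\theta_b\rangle>\sqrt{10md}-\eta\sqrt{nd}\ge3\sqrt{md}.
\]
Given $\theta_a$, this event has probability at most $e^{-(9/8+o(1))m}$. The expected number of such anchors is therefore at most $ke^{-(1/8+o(1))m}\le kB^{-\delta/8+o(1)}$, as required. \qed

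\end{document}
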